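# Bandwidth and Storage Allocation under Real Time Constraints: Below Factor Two for Any Fixed Number of Slots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Requests ask for contiguous bandwidth during an uninterrupted interval inside a time window, and the goal is to accept a non-overlapping set of maximum benefit. Leonardi, Marchetti-Spaccamela and Vitaletti gave a pseudopolynomial 12 approximation. Even for a channel with one slot, the best published ratio is 2.

For every fixed number of slots we give a randomized pseudopolynomial $7/4+\varepsilon$ approximation. The ratio improves to $4/3+\varepsilon$ in time $N^{(\log\log N)^{O(1)}}$, where $N$ is the number of requests plus the time horizon. Both ratios hold for arbitrary bandwidths if the channel may be widened by a factor $1+\varepsilon$. For arbitrary bandwidths without widening we obtain $7/2+\varepsilon$ and $8/3+\varepsilon$ within the same two time bounds.

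## 1 Introduction

A satellite channel is divided into bandwidth slots and booked in advance. A booking needs several adjacent slots for a given duration, somewhere between a release time and a deadline. Accepted bookings are therefore disjoint rectangles in the time/bandwidth plane. Leonardi, Marchetti-Spaccamela and Vitaletti [LMV00] met this problem on a channel with 48 slots and named it Rectangle Packing (RP). They obtained ratio 12 in pseudopolynomial time, and ratio 6 for power-of-two bandwidths. Bar-Noy et al. [BBF+01] independently obtained a constant ratio.

Three neighbouring problems indicate what can be hoped for.

With one slot, RP is weighted throughput maximization on one machine. The best published ratio is 2 [BGNS01, BD00, BBF+01]. For unit benefits it was lowered to $e/(e-1)+\varepsilon$ [COR06], and recently to $4/3+\varepsilon$ [AGTW26], $17/13+\varepsilon$ [TX26] and $12/11+\varepsilon$ [CKK+26]. For general benefits, a quasi-polynomial approximation scheme is known if the machine may run slightly faster [ILMT15].

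With no slack in the windows, RP is the maximization version of Dynamic Storage Allocation. Here a ratio slightly below 2 is known [MW20], and contiguity costs almost nothing when all requests are thin [BKK+04].

Without contiguity, RP is call control on a line with time windows. Armbruster et al. [AGH+25] obtain $2+\varepsilon$ for it, even with varying capacity, using quasi-polynomial time and extra capacity.

**Results of the paper.** We show that benefits, windows and contiguity can be handled together at a cost below 2. Let $N$ be the number of requests plus the latest deadline. Our algorithms are randomized and achieve the following ratios in expectation, up to any fixed additive $\varepsilon$.

| Channel | Time $N^{O(1)}$ | Time $N^{(\log\log N)^{O(1)}}$ |
|---|---|---|
| fixed number of slots | 7/4 | 4/3 |
| arbitrary bandwidths, channel widened by $1+\varepsilon$ | 7/4 | 4/3 |
| power-of-two bandwidths | 11/4 | 7/3 |
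| arbitrary bandwidths | 7/2 | 8/3 |

The exponents are very large. They depend on $\varepsilon$ and, in the first row, on the number of slots. We do not obtain time polynomial in the binary length of the deadlines.

We split time by a binary tree and let an LP choose a random label for every node. Labels prescribe how requests pass from one part of the tree to another. If every node remembers the labels of all its ancestors, the only substantial loss is that both ends of a window may select the same request. This gives $4/3$. To make the LP polynomial, nodes periodically forget all but a short summary. We prove that forgetting raises the ratio only to $7/4$.

Several ingredients are borrowed.

- Passing grouped requests between halves of the time line is from [AGH+25].
- The factor $3/4$ for two independent window ends, and filling sampled places with other requests, are from [AGTW26].
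- Rounding along a tree with full or partial memory follows [GTW13] and [CKR10].
- We also use linear grouping [FL81], shifting [HM85], a Calderón–Zygmund stopping rule, and a rearrangement in the style of [ABKM02].

Our contributions are the very short labels and the analysis of forgetting.

**Structure of the paper.** Section 2 defines the problem and an intermediate model. Section 3 gives the $7/4$ algorithm and Section 4 the $4/3$ algorithm. Section 5 treats arbitrary bandwidths.

## 2 The RP problem

The channel has bandwidth $B$. Each of $n$ requests $j$ has an integer release time $r_j\ge0$, deadline $d_j\le T$ and length $l_j\in[1,d_j-r_j]$. It also has a bandwidth $b_j\le B$ and a benefit $w_j$. We call $r_j$ and $d_j$ its *endpoints*. A schedule gives each accepted request an $l_j\times b_j$ rectangle in $[r_j,d_j]\times[0,B]$, with disjoint interiors. Start times may be assumed integral. The *aligned* version has $B=1$ and all $b_j$ powers of $1/2$.

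Sections 3 and 4 use the *slot model*, which has a fixed number $k$ of slots and two sorts of requests.

- A *rigid* request needs an integral number of adjacent slots.
- A *sliver* has height $1/M$ and needs one slot, which no rigid request may use while the sliver runs. At most $M$ slivers may share a slot at any time.

The *kind* of a request is its height. Put $\beta_j=1$ for rigid requests and $\beta_j=1/M$ for slivers. Let OPT be the optimum. If slivers occur, then $N=n+T+M$, and $M\ge\sqrt N$ is a power of two.

A *relaxed schedule* may accept and place slivers fractionally, and has one extra *overflow* slot for slivers only. Without slivers, the model is RP with $B=k$ and a relaxed schedule is an ordinary one. Slivers are needed only for Section 5.

We use two published results.

**Assignment rounding [ST93].** Suppose requests are fractionally assigned to bins, each to total extent at most 1. In polynomial time one finds an integral assignment within the same support and of no smaller benefit. Each bin receives at most the ceiling of its fractional number of requests. Its load grows by at most the largest load of one request in its support.

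**Thin rectangles [BKK+04].** Rectangles with fixed time intervals, heights at most $h$, and total height at most $\lambda$ at every time can be packed in polynomial time into height $(1+O((h/\lambda)^{1/7}))\lambda$.

## 3 An LP based approximation algorithm

The algorithm has three steps:

1. Build a tree of time intervals.
2. Solve an LP over the labellings of the tree.
3. Sample a labelling and turn it into a schedule.

Sections 3.1–3.3 show that some nearly optimal schedule has short labels. The modifications of the optimum made there are only part of the analysis.

Let $1/\varepsilon$ be a large integer. At a loss of $O(\varepsilon)\mathrm{OPT}$, benefits are powers of $1+\varepsilon$ in $[1,n/\varepsilon]$. Constants in loss terms such as $O(\varepsilon)$ and $O(\eta)$ depend only on $k$. Other constants may also depend on $\varepsilon$. We assume $N$ is large, since small instances can be enumerated. The tree has depth $H=\Theta(\log N)$, and
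$$P=H^3,\quad Y=H^6,\quad s=\lceil 9\log_2H\rceil,\quad R=2^s,\quad L=s^2,\quad K=4^L .$$

### 3.1 The tree

**Lemma 3.1** *One can compute a measure $\nu$ on the line, with density between $N^{-O(1)}$ and $N^{O(1)}$, such that:*

- *$Z=\nu([0,T])$ lies between OPT and $8(k+2)\mathrm{OPT}$;*
- *in any schedule, the requests that run inside an interval $c$ and have an endpoint in $c$ have benefit at most $k\nu(c)$.*

**Proof:** Consider the time-indexed LP with capacity 1 in which request $j$ has demand $\beta_j$. Its value $F$ is at least $\mathrm{OPT}/k$.

Also $F\le8\,\mathrm{OPT}$. To see this, treat rigid requests and slivers separately. Let each request choose a start time with half its LP probability. Keep it if fewer than $1/\beta_j$ other chosen intervals cover its start. By Markov's inequality it is kept with probability at least $1/2$.

The dual gives time prices $\alpha$ and request prices $p_j$, of total $F$, with $p_j+\beta_j\alpha(I)\ge w_j$ for every feasible interval $I$ of $j$. Let $\nu$ be the sum of three parts: $\alpha$ spread over unit intervals; mass $p_j$ on each of $[r_j,r_j+1]$ and $[d_j-1,d_j]$; and uniform density $kF/T$. Summing the dual constraints proves the second claim. ∎

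The root *cell* is a half-open interval of measure $2Z$ containing $[0,T]$. Every cell splits into two children of equal measure. Choose $H$ so that cells of level $H$ have measure less than $\varepsilon$ and less than that of any unit interval. The part of the root left of 0 has measure a random multiple of $2Z/2^H$ in $[0,Z)$. We write $|c|$ for the ordinary length of $c$.

A request *spans* the cell $[a,b)$ if $r_j<a$ and $b\le d_j$. Its *owner* is the smallest cell containing both endpoints. The *home* of a closed interval is the smallest cell containing it.

Start with an optimal schedule. A *corridor* is one slot during a maximal subinterval of $[0,T]$ in which no rigid request uses it. The *rectangles* are the rigid requests and the corridors.

Delete every rectangle or sliver whose interval $I$ has $\nu(I)<\varepsilon\nu(\text{home})$. Slivers are deleted along with their corridor. Such an $I$ is cut at the level whose cells have measure in $(\nu(I)/2\varepsilon,\nu(I)/\varepsilon]$, which has probability at most $4\varepsilon$. Fix a position of the root for which the loss is $O(\varepsilon)Z$.

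An accepted request is *routed* if it spans its home, and *local* otherwise. The *route* of a routed request is the largest cell $Q$ that it spans and that contains its home. The sibling of $Q$ contains one of its endpoints. We say that $Q$ is *announced* at its parent.

**Lemma 3.2** *For every cell $Q$ one can compute a set $\Theta(Q)$ of $H^{O(1)}$ integers, including the powers of two up to $N^2$, with the following property. At a loss of $O(\varepsilon)Z$, routed requests can be exchanged so that each request $j$ on route $Q$ has a* size *in $\Theta(Q)\cap[l_j,2l_j]$ that fits in its place. Surviving places keep their homes and routes.*

**Proof:** The candidates of $Q$ are the requests that span $Q$ and have an endpoint in its sibling. For each kind and benefit, rank them by increasing length. Let $\pi=\varepsilon/(2H)$. Mark all ranks up to $i_0=\lceil H^2/\pi\rceil$, and after a marked rank $i\ge i_0$ mark $i+\lfloor\pi i/2\rfloor$. Put the lengths at marked ranks into $\Theta(Q)$.

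A request is a candidate of at most $2H$ cells. Independently for each request, reserve it for at most one of these cells, each with probability $\pi$. Remove reserved requests from the schedule. By the Markov and Chernoff bounds, some outcome loses at most $2\varepsilon Z$ and, in every list, reserves at least $\pi i/2$ of the first $i$ candidates for all $i\ge i_0$.

Consider the remaining places on route $Q$. We fill each with a request of the same list whose rank is at most the last marked rank not exceeding that of its occupant. We may use the present occupants and the requests reserved for $Q$. Hall's condition holds, because fewer than $\pi i/2$ ranks lie strictly between a marked rank $i$ and the next, and none do if $i<i_0$.

Let the size of $j$ be the least element of $\Theta(Q)$ that is at least $l_j$. ∎

Let $\mu$ put mass $w_j$ on both endpoints and on the start of the place of each accepted request. The *leaves* are the maximal cells that have level $H$ or satisfy $\mu(c)>\nu(c)/\varepsilon$. Their proper ancestors are the *inner nodes*. An object *lies at* its home if that is an inner node, and otherwise at the leaf containing its home. By maximality, for every node $x$,

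> (1) the accepted requests that lie at or below $x$, or have an endpoint in $x$, have benefit at most $2\nu(x)/\varepsilon$.

A *box* is a rectangle holding routed rigid requests of its own height, one after another, each taking up its size.

**Lemma 3.3** *At a loss of $O(\varepsilon)Z$, all requests lying at a leaf span it, and the rectangles lying at each leaf are replaced by $O(1)$ boxes and corridors.*

**Proof:** A leaf with $\mu>0$ has $\mu>\nu/\varepsilon$. These leaves have total measure at most $3\varepsilon Z$, so Lemma 3.1 pays for deleting the non-spanning requests.

In one leaf, fix the $m$ most valuable rectangles and the at most $2k$ rectangles crossing its boundary. Their ends cut the leaf into $O(m+k)$ strips. Each unit time column shows one of $O(1)$ patterns, listing the types and vertical positions of the unfixed rectangles.

Sort the columns of each strip by pattern. This yields $f(m)=O(m+k)$ boxes and corridors whose total length, type by type, is that of the unfixed rectangles. Fill them consecutively, moving each corridor with its slivers. Delete the at most $f(m)$ rectangles that get split.

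The loss is at most the benefit of the rectangles ranked $m+1,\dots,m+f(m)$. Among $1/\varepsilon$ disjoint ranges of this form, one carries at most an $\varepsilon$ fraction of the benefit. ∎

At most $k$ rectangles lie at an inner node. There we regard the place of a routed rigid request as a box, and call a local rigid request a *pin*.

A *stack* is a subinterval of a corridor with a number $q$ of tracks, each holding one sliver. Its *thickness* is $q/M$. A *grid stack* at $v$ has as its interval a run of cells $a$ levels below $v$, clipped to the corridor. Here $a=\lceil\log_2(k/\varepsilon^4)\rceil$.

**Lemma 3.4** *At a loss of $O(\varepsilon)Z$, the slivers lying at each inner node can be put into $O(1)$ stacks, each purely local or purely routed, so that:*

- *every path from the root has at most $D=O(1)$* busy *inner nodes, and only grid stacks lie at the other inner nodes;*
- *each $q$ is a multiple of $M/R$, and at least $M/R$ tracks are unused;*
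- *in every corridor and at every time, the thickness of the stacks plus the height of the slivers lying at leaves is at most $1+4\varepsilon$.*

**Proof:** Let $m(v)$ be the total height of the slivers lying at the inner node $v$. Their places have measure at least $\varepsilon\nu(v)$, so $\sum_v m(v)\nu(v)\le kZ/\varepsilon$. The same holds for the number of rectangles lying at $v$.

Call $v$ busy if a rectangle lies at it or $m(v)\ge\varepsilon/a$. Busy nodes have total measure $O(Z)$. For a large constant $D$, the cells with $D$ busy proper ancestors therefore cover measure at most $\varepsilon^2Z$. Empty them, paying by (1).

At a busy node, sort the starts into groups of $\lfloor\varepsilon M/D\rfloor$ and round each start to the earliest of its group. Round the ends symmetrically. Do this separately in each corridor. It adds height at most $\varepsilon/D$ at any time.

At any other node $v$, round outwards to the cells $a$ levels below and clip. The added height at time $t$ is at most $e_v(t)$, the height of the slivers at $v$ with an end in the same such cell as $t$. We have $\sum_v\int e_v\,d\nu\le 2\varepsilon^3Z$.

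Call a cell flooded if on it the sum of $e_v$, over nodes at least $a$ levels higher, exceeds $\varepsilon$. Flooded cells cover measure at most $2\varepsilon^2Z$. Delete the slivers lying at inner nodes inside them. The remaining non-busy nodes add at most $\varepsilon+a(\varepsilon/a)$ at any time.

Slivers with equal corridor, rounded interval and status form a stack. Padding the numbers of tracks adds $O(H/R)\le\varepsilon$. ∎

### 3.2 Bands

Choose a residue modulo $L$. The nodes whose level has this residue and lies strictly between $s$ and $H-s$ are *checkpoints*. They divide the levels into *bands*, a checkpoint being the last level of its band. Levels within distance $s$ of a checkpoint level form the *margins*. The $R$ cells $s$ levels below a checkpoint are its *blocks*, and a longest one is *reserved*.

Delete a request if any of the following is in a margin: its owner, the parent of its route, the node where it or its corridor lies, or the leaf containing one of its endpoints. For some residue this loses $O(s/L)Z$. Remove all rectangles and stacks lying in margins. A leaf in a margin now involves no accepted request, and we extend it to level $H$. Requests with owner in a margin are ignored from now on.

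A checkpoint $c$ of level $\ell$ is *good* if both conditions hold:

- $c$ and the $Y$ cells on each side of it lie in one cell of level $\ell-s$ and contain no end of a rectangle lying above level $\ell$;
- on each side, at least $2P$ of these cells have length at least $|c|/2$. We call them its *long neighbours*.

The first condition fails for an $O(Y/R)$ fraction of the cells. There are $O(H)$ dyadic length classes, so the second fails for $O(PH)$ of any $Y$ consecutive cells.

Delete the requests that lie below, or have an endpoint in, a checkpoint that is not good. Also delete everything lying in a reserved block. By (1) this loses $o(Z)$.

The *density* of $j$ is $w_j/(\beta_jl_j)$. We call $j$ *dense* for a cell $c$ if its density exceeds $R^2\nu(c)/|c|$, and *sparse* if it is below $R^{-2}\nu(c)/|c|$. It is *ordinary* at $c$ if it is neither and $l_j\le|c|$. It is *old* at a checkpoint if its owner is in an earlier band. An old request with an endpoint in a good checkpoint spans the long neighbours on one side.

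**Sparse requests.** Delete every request that lies below a checkpoint for which it is sparse. This costs at most $k\nu(c)/R^2$ per checkpoint $c$.

**Overflowing slivers.** Spreading a sliver uniformly over an interval $J$ of its window that can hold it creates height $O(l_j/(M|J|))$ on $J$. We spread the following slivers in the overflow slot.

1. Those lying at or below a node $c$ that they span and are dense for. Take $J=c$.
2. Those lying below a checkpoint $c$ at which they are old and dense, with an endpoint in $c$. Let $J$ be the convex hull of the place and a spanned long neighbour.
3. Local slivers at an inner node $v$ whose window meets $v$ in length at least $Pl_j$. Let $J$ be this intersection.

By (1), each level contributes height $O(Y/R^2+1/P)$. The total is below $1/4$.

**Dense rigid requests.** Cut the reserved block of each checkpoint into $k$ equal pieces with integer ends, as long as possible. Piece $b$ may be opened as a *spare box* of height $b$.

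Process the checkpoints $c$ from the top down, and consider the rigid requests lying below $c$ that are dense for $c$.

- If such a request spans $c$, move it to a spare box of $c$.
- If it does not span $c$ but is old at $c$, move it to a spare box of a long neighbour that it spans. It gets a new route, announced in the band of $c$, and its length rounded up to a power of two as its size.

Since $c$ is good, the vertical position of the request is free in the chosen block. A checkpoint $c'$ receives total size $O(Y|c'|/R^2)$, while its reserved block has length at least $|c'|/R$. So everything fits with much room to spare. From now on, (1) counts requests moved to a neighbour only through their endpoints.

We next specify where the fate of a request will be decided. For an endpoint $e$ of $j$, follow the path from the owner towards $e$. The *early site* of $e$ is the first leaf or checkpoint after the owner. The *late site* is the first later node that is a leaf or a checkpoint at which $j$ is not ordinary.

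Every accepted request outside the overflow has an *anchor* and a *source*. If it is routed on $Q$, these are the parent of $Q$ and its endpoint in the sibling of $Q$. If it is local, they are its home and an endpoint in its home, $r_j$ when both qualify. The *site* of the request is the early site of its source if the anchor is in the owner's band, and the late site otherwise.

**Lemma 3.5** *The site of a request lies strictly below its anchor. If it lies in a later band, then the request is not a local sliver, and it is old and ordinary at the checkpoint that contains its source and ends the anchor's band.*

**Proof:** The anchor is an inner node and not a checkpoint. This settles the case of an early site.

Otherwise the request lies below, and is old at, every checkpoint strictly between the early site and the anchor. The three operations above make it ordinary there. So the late site is below the anchor. If the late site is also below the next checkpoint $c$, the request is ordinary at $c$ by definition.

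This $c$ is good. For a local sliver, the window would contain $2P$ long neighbours of $c$ inside its home, of total length at least $P|c|\ge Pl_j$. It would have been sent to the overflow. ∎

### 3.3 Lots

A *lot* consists of $q$ *units* of one kind and one length $\theta$, where $q$ is a power of two. It has an accuracy $\eta$ and one of two modes.

- A *single* lot accepts objects of length at most $\theta$, each with load 1.
- A *bulk* lot accepts objects of length $l\le\eta\theta$, with load $l/((1-2\eta)\theta)$.

A single lot with $q=1$ is *solo*.

**Lemma 3.6** *Take objects of one kind with integer sizes summing to $V$. After discarding total size $O(\eta)V$, they can be assigned to $O_\eta(1)$ lots such that:*

- *each $\theta$ is an original size or a power of two, and $q\theta=\Omega_\eta(V)$;*
- *a solo lot has load 1 and every other lot has load at most $(1-\eta)q$;*
- *objects in a single lot have size at least $\eta\theta$;*
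- *the space of the original objects holds one unit of every solo lot and $\lceil(1+2\eta)q\rceil$ units of every other lot, each unit of a single lot replacing one object.*

**Proof:** Split the sizes into scales of ratio $1/\eta$. A scale is *major* if its total size is at least $\eta^2V$. There are at most $\eta^{-2}$ major scales.

Let a major scale have $p$ objects. If $p\le\eta^{-4}$, make a solo lot for each. Otherwise let $q$ be the largest power of two at most $\eta^2p$. Cut the objects, by decreasing size, into groups of $\lceil(1+2\eta)q\rceil$. Each complete group provides the units of a single lot whose $\theta$ is its smallest size. This lot takes up to $\lfloor(1-\eta)q\rfloor$ largest objects of the next group. The first group holds an $O(\eta)$ fraction of the size of the scale, and every other group loses an $O(\eta)$ fraction.

Merge the remaining scales, in decreasing order, into runs $G_1,G_2,\dots$. Each run but the last has total size in $[\eta V,(\eta+\eta^2)V]$. Discard the first four runs.

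Suppose $G_{i+4}$ exists. Let $p$ now be the smallest size in $G_i$, and $\theta$ the largest power of two at most $\eta p$. Sizes in $G_{i+4}$ are below $\eta^3p\le\eta\theta$. The space of $G_i$ can be cut into at least $(1-\eta)\eta V/\theta$ units. Let $q$ be the largest power of two at most $\eta^2V/\theta$, so $q\ge1/(2\eta)$. These units provide $(1-O(\eta))\eta V/(q\theta)$ bulk lots. Filled greedily, the lots take all of $G_{i+4}$ except size $O(\eta^2)V$. ∎

An *item* has a kind, a place, a route $Q$, a size in $\Theta(Q)$ and a *rate*. Its *value* is its rate times its size. Initially the items are the routed requests, with rate $w_j/\text{size}$ rounded down to a power of two. Items of equal kind and rate form a *class*. There are $O(H)$ classes.

Applying Lemma 3.6 to a class replaces its items by units, which become new items. A unit inherits the place, route and rate of the item whose space it takes. Its size is that item's size in single mode and $\theta$ in bulk mode. Thus the value in a place never grows.

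We do this in three rounds.

1. **Source lots** ($\eta=\varepsilon$). For a checkpoint $c$, take the routed requests whose source is in $c$, whose anchor is in the band of $c$, and whose site is below $c$. Treat release times and deadlines separately.
2. **Route lots** ($\eta=\varepsilon^2$). For a cell $Q$, take all items with route $Q$. These lots are announced with $Q$.
3. **Sink lots** ($\eta=\varepsilon^4$). For a checkpoint $c$, take the items strictly below $c$ whose route is announced in the band of $c$.

In each set, first discard the classes of value below $\nu(c)/P$, respectively $\nu(Q)/P$. This costs $O(H^2Z/P)=o(Z)$.

**Lemma 3.7** *The rounds can be carried out with loss $O(\varepsilon)Z$, giving $O(s)$ source and sink lots per checkpoint and $O(L)$ lots per route. Every source or route lot keeps at least $(1+\eta)q$ units, or its one unit if it is solo.*

*For a lot of a checkpoint $c$ and a node $x$ below $c$, the load from requests with site $x$ (for a source lot), or the number of units lying at $x$ (for a sink lot), is at most*
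$$H^4q\,\nu(x)/\nu(c).\tag{2}$$
*No lot of a checkpoint is solo.*

**Proof:** *Number of lots.* In round 1 all requests are ordinary at $c$. In round 3 all rates come from requests that span $c$ and lie below it, and these are neither dense nor sparse. Both rounds therefore have $O(s)$ classes.

In round 2 the slivers are not dense for $Q$, and have total size at most $kM|Q|$. Only $O(s)$ of their classes can reach value $\nu(Q)/P$.

Suppose a rigid kind has more than $1/\eta$ classes on $Q$. Among the $1/\eta$ of largest total size, discard the least valuable, and let $V$ be its total size. Its items lie in boxes of the band or below checkpoints ending the band. There are at most $K/(kR^2)$ such boxes and checkpoints in $Q$. Hence either one box now has free length $V/K$, or one of these checkpoints has $|c|/R^2\ge V/K$. In the second case its spare box provides that length. At most $2L$ routes ask this of one checkpoint, so there is room.

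The classes of total size below $V/K^2$ together have size $O(HV/K^2)$. Put them into one bulk lot with $q\in[1/\eta,2/\eta)$ and $\theta$ the largest power of two at most $V/(2qK)$. Its units go into the free length just found and take no part in round 3.

Apart from the $1/\eta$ largest, every other class has size in $[V/K^2,V]$. By (1) for the sibling of $Q$, its value is in $[\nu(Q)/P,2\nu(Q)/\varepsilon]$. This leaves $O(L)$ rates.

*Loss.* Abandon a lot, with its content, if more than $\eta q$ of its units are lost. Its content has value at most $1/\eta$ times that of its lost units. Round 3 discards value $O(\varepsilon^4)Z$. Round 2 and the abandoned route lots then lose $O(\varepsilon^2)Z$. Round 1 and the abandoned source lots lose $O(\varepsilon)Z$. The benefit of a request is at most twice its value.

*Bound (2).* Let the class have rate $\rho$. By (1), the objects counted at $x$ have total size $O(\nu(x)/\rho)$. Their load or number is therefore $O(\nu(x)/(\rho\theta))$. Also $q\theta=\Omega(\nu(c)/(P\rho))$. This gives (2).

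Such a node $x$ is below the margin of $c$, so (2) is at most $H^4q/R$. This excludes $q=1$. ∎

Route lots and local stacks are called *receivers*. A local stack is announced where it lies. It accepts, with load 1, any sliver that can run inside its interval.

The units of a source lot are divided among route lots. Those of a route lot are divided among sink lots and nodes of its band. In both cases there are fewer than $K$ destinations, even counting boxes separately. Round each number of units down to a multiple of $q/K^2$, and then drop units until exactly $q$ remain. The surplus in Lemma 3.7 pays for this.

The load of a receiver comes from sites in its band, either directly or through source units at a checkpoint. Round the load from each node up to a multiple of $q/K^2$, and call the result the node's *allowance*. By the slack in Lemmas 3.4 and 3.6, the allowances sum to at most $q$. Solo lots need no rounding.

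### 3.4 The LP formulation

The *label* of a node $x$ records:

1. whether $x$ is a leaf or busy, and the pins, boxes, corridors and stacks lying at $x$, without the contents of the last three;
2. the route lots announced at $x$;
3. the source and sink lots of $x$, if it is a checkpoint;
4. for every receiver announced at or above $x$ in its band:
   - its allowance at $x$, and the number of units it gets from each source lot of $x$;
   - the number of its own units put in each box of $x$, in each sink lot of $x$, and in the room of $x$;
   - the totals of its allowances and of its units under each child of $x$, within the band.

The *room* of a node holds units of sliver kind. At an inner node it is the thickness of its routed stacks, as a function of corridor and time. At a leaf it is $1+4\varepsilon$ minus the thickness of the stacks above, in each corridor within the leaf.

Labels obey the size bounds and formats established above, and the following rules.

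- **Geometry.** Objects lie inside their node. Pins, boxes and corridors are disjoint. Stacks lie in corridors and have total thickness at most $1+4\varepsilon$. Nothing lies at a node inside a reserved block. A path has at most $D$ busy nodes and ends by level $H$.
- **Margins.** Margins contain no leaves, and no objects except spare boxes. Checkpoints announce nothing, and the next $s$ levels have empty labels.
- **Pins.** A pin respects its window and has its source in its node. A request is pinned at most once on a path, and only above the late site of that source.
- **Numbers.** Totals agree between parent and child, and the allowances of a receiver sum to at most $q$. A route lot puts exactly $q$ units inside its route. A source lot of $c$ sends exactly $q$ units to routes on the right of $c$ if it is for release times, and on the left otherwise. Units go, in whole numbers, only to destinations of their kind that accept their length. A sink lot receives load at most $q$.

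The *memory* of a checkpoint $c$ consists of:

- the memory of the previous checkpoint;
- part 1 of the labels of the busy nodes since then;
- part 3 of the label of $c$;
- for each corridor, the thickness over $c$ of the stacks at non-busy ancestors. This is one number, since their ends are aligned with $c$.

The *state* of $x$ is the memory of the last checkpoint strictly above $x$, together with all later labels down to $x$. The rules can be checked on states.

There are $N^{O(1)}$ states. Part 1 takes $O(\log N)$ bits at a busy node or a leaf, and a path has $O(1)$ of these. A lot takes $O(s)$ bits, because $\theta$ comes from the sets $\Theta$. So the checkpoints contribute $O(s^2H/L)=O(\log N)$ bits. Everything else in the current band takes $L^{O(1)}=o(\log N)$ bits.

For a state $\tau$ of $x$ we define a polytope $\Pi_\tau$ of local decisions.

**Tags.** Let $x$ be a site of an endpoint $e$ of $j$. Then $e$ has a nonnegative *tag* for each of the following that has the kind of $j$ and accepts it:

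- a route lot announced above $x$ in its band, if $j$ spans the route;
- a local stack announced above $x$ in its band;
- if $x$ is the late site, a source lot for this sort of endpoint at a checkpoint strictly between the two sites.

The load of tags and source units on a receiver is at most its allowance at $x$. The load of tags on a source lot obeys (2).

At the early site, $m_e$ is the sum of the tags, plus 1 if $j$ is pinned with source $e$ in the owner's band. At the late site, $y_e$ is the sum of the tags, plus 1 if it is so pinned in a later band. The early site also has a *forecast* $g_e\ge0$ of $y_e$, which is zero if that site is a leaf. We require $m_e+g_e\le1$ and $y_e\le1$.

**Supplies.** Each box of $x$, and its room, holds some number of units of each sink lot of its kind at checkpoints strictly above $x$. For a box, these numbers form a convex combination of integer vectors that obey (2) and fit beside the route units. This is described by a unit flow in the knapsack dynamic programming graph, which has size $N^{O(1)}$. For the room, the numbers obey (2), and all its units must have a fractional placement in it.

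The LP has a variable $z_\tau\ge0$ and a point of $z_\tau\Pi_\tau$ for every state. For a memory $h$, let $z_h$ be the sum of $z_\tau$ over the checkpoint states with memory $h$. The LP also places an amount $o_j$ of each sliver in the overflow slot, with total height at most $1/4$ at any time. Rigid requests have $o_j=0$. The constraints are:

- **(F)** The root states have total $z$ equal to 1. For a state of an inner non-checkpoint node, or a memory of a checkpoint, its extensions to either child have total $z$ equal to its own.
- **(C)** Summed over the states below a memory $h$ of $c$, the load on each source lot of $c$ is at most $(1-\varepsilon)qz_h$. The supply of each sink lot of $c$ is at least $(1+\varepsilon^4)qz_h$.
- **(G)** If $c$ is the early site of $e$, the sum of $g_e$ over its states with memory $h$ equals the sum of $y_e$ over the states below $h$.
- **(W)** For a state $\sigma$ of the owner of $j$, the sum of $m_e+g_e$ over both endpoints and all early-site states extending $\sigma$ is at most $z_\sigma$.

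Let $x_j$ be the sum over $\sigma$ of the left sides of (W). We require $x_j+o_j\le1$ and maximize $\sum_jw_j(x_j+o_j)$.

**Lemma 3.8** *For some position of the root and some residue, the LP has value at least $(1-O(\varepsilon))\mathrm{OPT}$.*

**Proof:** Give weight 1 to the states of the schedule constructed above. Tag each request that is neither a pin nor in the overflow to its lot or stack, at its site. Lemma 3.5 shows that this tag exists. Set $g_e=y_e$. Lemmas 3.6 and 3.7 give (C) and (2). Every surviving request is counted exactly once. ∎

The algorithm tries all positions and residues and keeps the best LP solution.

### 3.5 Obtaining a feasible solution

Sample states from the root down, with the conditional probabilities given by (F). Children are independent. Below a checkpoint, only its memory is used. Thus state $\tau$ occurs with probability $z_\tau$.

Divide its local decisions by $z_\tau$, and sample an integer vector for each box. Write $m,y$ and $m',y'$ for the resulting amounts at the two endpoints of $j$, zero where a site does not occur. Put $C_j=\min(1,m+y+m'+y')$.

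**Lemma 3.9** *With probability $1-N^{-\omega(1)}$ we obtain a relaxed schedule of benefit at least $\sum_jw_j\min(1,C_j+4o_j)/(1+4\varepsilon)$.*

**Proof:** Given the memory of a checkpoint, its $R$ blocks are independent, because the labels in between are forced. By (2), one block contributes $O(H^5q/R)=O(q/H^4)$ to any lot of the checkpoint. By (C) and the Chernoff bound, with the stated probability all source lots have load at most $q$ and all sink lots have supply at least $q$.

Multiply the overflow amounts by 4. Keep one pin of each pinned request and drop its tags. Reduce the amounts of every other request to total at most 1. Every lot and local stack now has load at most $q$.

Apply assignment rounding to the tags of rigid requests. A single lot then holds at most $q$ objects. A bulk lot holds total length at most $(1-2\eta)q\theta+\eta\theta\le(1-\eta)q\theta$. Next Fit packs this into its $q$ units.

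For slivers, spread each object evenly over the units of its lot, and in bulk mode also over the start times within a unit. The definition of load ensures that no unit is overfull.

Thus source units sit in route units, route units sit in boxes, rooms or sink units, and sink units sit in boxes or rooms. A request in a lot ends up inside a route. It spans that route: for a direct tag this was required, and for a tag to a source lot of $c$ it holds because the request is old at $c$ and the route is on the correct side.

Finally divide all sliver amounts by $1+4\varepsilon$. ∎

It remains to bound the cost of forgetting. The late amount $y$ agrees with its forecast $g$ only on average over the states that share a memory.

**Lemma 3.10** $\mathbb E\,C_j\ge\frac47x_j$.

**Proof:** For an endpoint, let $u$ be the expectation of $y$ given the memory of its early site, or 0 if that site is a leaf. By (G), $u$ is also the expectation of $g$ given that memory. Define
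$$\psi(u)=\min\Big(\frac47,\frac1{7u}\Big),\qquad f(u)=u\psi(u),\qquad \varphi(t)=t-\frac{t^2}4,$$
with $\psi(0)=4/7$. Then $\mathbb E[(u-g)\psi(u)]=0$.

Given the state of the early site, draw a pair
$$(\xi,\kappa)=\begin{cases}(1,\ \frac47+f(u))&\text{with probability } m,\\ (u,\ \frac47-\psi(u)+f(u))&\text{with probability } g,\\ (u,\ f(u))&\text{otherwise.}\end{cases}$$
Draw $(\xi',\kappa')$ likewise for the other endpoint. By the identity above, $\mathbb E[\kappa+\kappa']=\frac47x_j$.

Fix the state $\sigma$ of the owner. The two endpoints are now independent. Let $A=\mathbb E[\xi\mid\sigma]=\mathbb E[1-(1-m)(1-y)\mid\sigma]$, and define $A'$ likewise. Then
$$\mathbb E[C_j\mid\sigma]\ge1-(1-A)(1-A')\ge\varphi(A+A').$$
We must show that $\varphi(A+A')\ge\mathbb E[\kappa+\kappa'\mid\sigma]$.

Add the conditional laws of the two pairs. By (W), the third case has total mass at least 1. The sum can therefore be split again into two probability laws, one of them supported on the third case. By concavity of $\varphi$, it suffices to prove
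$$\varphi(\xi+v)\ge\kappa+f(v)$$
for every possible pair $(\xi,\kappa)$ and every $v\in[0,1]$.

The function $f$ is linear on $[0,\frac14]$ and equals $\frac17$ afterwards. The function $\varphi$ is concave and increasing on $[0,2]$. So only $v=0$ and $v=\frac14$ need checking, and the claim becomes
$$\kappa\le\varphi^*(\xi):=\min\{\varphi(\xi),\ \varphi(\xi+\tfrac14)-\tfrac17\}.$$

In the first case, $\kappa\le\frac57<\frac{55}{64}-\frac17=\varphi^*(1)$.

In the other cases $\kappa\le\frac47$. The function $\varphi^*$ is increasing and equals $\varphi$ on $[0,0.7]$, and $\varphi(0.7)>\frac47$. So it is enough to show $\kappa\le\varphi(u)$.

In the third case, and in the second with $u\le\frac14$, we have $\kappa\le\frac47u\le\varphi(u)$. In the second case with $u>\frac14$ we have $\kappa=\frac57-\frac1{7u}$, and we need
$$28u^2-7u^3-20u+4\ge0 .$$
For $u\le\frac37$ the left side is at least $(5u-2)^2$. On $[\frac37,1]$ it is increasing. ∎

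**Theorem 3.11** *For fixed $k$ and $\varepsilon$, a relaxed schedule of expected benefit at least $\mathrm{OPT}/(7/4+\varepsilon)$ can be found in time $N^{O(1)}$. In particular, RP with any fixed number of slots has a randomized pseudopolynomial $7/4+\varepsilon$ approximation.*

**Proof:** Let $p=\frac47x_j\le\frac34$. If $4o_j\ge1$, then $\min(1,C_j+4o_j)=1$. Otherwise its expectation is at least $4o_j+(1-4o_j)p\ge p+o_j$. In both cases it is at least $\frac47(x_j+o_j)$. Apply Lemmas 3.8 and 3.9 and rescale $\varepsilon$. ∎

## 4 An algorithm without forgetting

We make three changes.

1. States and memories contain all labels on the path. There are then $2^{HL^{O(1)}}=N^{(\log\log N)^{O(1)}}$ states.
2. A request counts as old at every checkpoint below its owner. An endpoint has only a late site, namely the first leaf or non-ordinary checkpoint after the owner. It may tag source lots at all checkpoints between the owner and this site, and $y_e$ counts every pin with source $e$. Forecasts and (G) are dropped. Constraint (W) bounds the sum of the $y_e$ over the states extending $\sigma$.
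3. At a checkpoint, source lots are formed separately for each owner level in its band, with one further set for earlier owners. A lot for owner level $i$ accepts only requests with that owner level. It sends units only to routes announced below level $i$.

Section 3.2 used oldness only to know that a request spans the long neighbours on one side. This remains true because no owner is in a margin. The third change ensures, in Lemma 3.9, that requests span their routes. It multiplies the number of source classes by $O(L)$, so the discarded light classes still cost $o(Z)$. Hence Lemmas 3.8 and 3.9 continue to hold.

**Theorem 4.1** *For fixed $k$ and $\varepsilon$, a relaxed schedule of expected benefit at least $\mathrm{OPT}/(4/3+\varepsilon)$ can be found in time $N^{(\log\log N)^{O(1)}}$. In particular, this ratio holds for RP with any fixed number of slots.*

**Proof:** Given the owner's state, $y$ and $y'$ are independent. By (W) their means satisfy $A+A'\le1$. So the conditional mean of $C_j$ is at least $A+A'-AA'\ge\frac34(A+A')$. Conclude as in Theorem 3.11 with $p=\frac34x_j$. ∎

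## 5 The case of arbitrary bandwidths

Let $B=1$. Let $\Gamma$ be $7/4$ or $4/3$, with the running time of Theorem 3.11 or Theorem 4.1 respectively. The first lemma is randomized rounding with alteration, as in [CCKR11].

**Lemma 5.1** *Suppose requests of bandwidth at most $\varepsilon^9\lambda$ are fractionally placed in slots of height $\lambda$. They can be placed integrally, at slots and times in the support, in slots of height $(1+O(\varepsilon))\lambda$. The expected loss is an $O(\varepsilon)$ fraction of the benefit.*

**Proof:** Each request independently picks a placement with $1-\varepsilon$ times its fractional amount. In order of start time, accept it if the height used in its slot stays at most $\lambda$.

At its start, the height of the other chosen requests has mean at most $(1-\varepsilon)\lambda$ and variance at most $\varepsilon^9\lambda^2$. By Chebyshev's inequality it is rejected with probability $O(\varepsilon)$. Pack each slot by the result on thin rectangles. ∎

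**Theorem 5.2** *For arbitrary bandwidths and fixed $\varepsilon$, one can find a schedule in bandwidth $1+\varepsilon$ whose expected benefit is at least $1/(\Gamma+\varepsilon)$ times the optimum for bandwidth 1.*

**Proof:** Accept all requests with $b_j\le\varepsilon/n$, each in a private band. For some $\delta\in\{\varepsilon^{10i}:1\le i\le1/\varepsilon\}$, bandwidths in $(\varepsilon^{10}\delta,\delta)$ carry at most an $\varepsilon$ fraction of the optimum. Try each $\delta$ and discard those requests.

Use $k=\lceil(1+3\varepsilon)/\lambda\rceil+1$ slots of height $\lambda=\varepsilon\delta$. Let $M$ be the least power of two at least $(n+T)^2/\varepsilon^2$. A request with $b_j\ge\delta$ becomes rigid, of height $\lceil b_j/\lambda\rceil$. Each remaining, thin, request becomes $\lceil b_jM/\lambda\rceil$ slivers that share its benefit equally.

Stretch an optimal packing vertically by $1+3\varepsilon$ and lift it by a uniform amount in $[0,\lambda)$. Every wide rectangle now contains the slots it needs. A thin one lies within one slot except with probability $O(\varepsilon)$, and has room for its slivers. So the slot model has optimum at least $1-O(\varepsilon)$ times that of the requests it represents.

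Compute a relaxed schedule. Place each thin request according to the average of its slivers, and apply Lemma 5.1. The bandwidth used, including the overflow slot, is $1+O(\varepsilon)$. Rescale $\varepsilon$. ∎

**Theorem 5.3** *Without extra bandwidth, RP has a randomized $2\Gamma+\varepsilon$ approximation, and aligned RP has a randomized $\Gamma+1+\varepsilon$ approximation.*

**Proof:** Lay a uniformly random horizontal strip of height $\varepsilon$ over an optimal packing. The rectangles with a horizontal side in the strip carry an expected $O(\varepsilon)$ fraction of the benefit.

Those crossing the whole strip are disjoint in time, so they form a solution of the one-slot problem. Those avoiding the strip fit in bandwidth $1-\varepsilon$. Run the one-slot algorithm, run Theorem 5.2 for bandwidth $1-\varepsilon$, and return the better schedule.

In the aligned version, the requests with $b_j\ge\varepsilon^{10}$ form an instance with a fixed number of slots, for which we have ratio $\Gamma+\varepsilon$. For the others, solve the time-indexed LP with the bandwidth constraint, scale it by $1-O(\varepsilon)$, and apply Lemma 5.1. This gives ratio $1+O(\varepsilon)$. Again return the better schedule. ∎

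## References

[ABKM02] A. K. Amoura, E. Bampis, C. Kenyon, Y. Manoussakis. Scheduling independent multiprocessor tasks. *Algorithmica* 32, 2002.

[AGH+25] A. Armbruster, F. Grandoni, E. Husić, A. Tinguely, A. Wiese. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802.

[AGTW26] A. Armbruster, F. Grandoni, A. Tinguely, A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. *STOC*, 2026. arXiv:2603.29451.

[BBF+01] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM* 48, 2001.

[BD00] P. Berman, B. DasGupta. Multi-phase algorithms for throughput maximization for real-time scheduling. *J. Comb. Optim.* 4, 2000.

[BGNS01] A. Bar-Noy, S. Guha, J. Naor, B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM J. Comput.* 31, 2001.

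[BKK+04] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold, M. Thorup. OPT versus LOAD in dynamic storage allocation. *SIAM J. Comput.* 33, 2004.

[CCKR11] G. Călinescu, A. Chakrabarti, H. Karloff, Y. Rabani. An improved approximation algorithm for resource allocation. *ACM Trans. Algorithms* 7, 2011.

[CKK+26] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, A. Shekhovtsov. A (12/11+ε)-approximation for nonpreemptive throughput maximization. arXiv:2611.24201.

[CKR10] E. Chlamtáč, R. Krauthgamer, P. Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. *APPROX*, 2010.

[COR06] J. Chuzhoy, R. Ostrovsky, Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.* 31, 2006.

[FL81] W. Fernandez de la Vega, G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica* 1, 1981.

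[GTW13] A. Gupta, K. Talwar, D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. *STOC*, 2013.

[HM85] D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.

[ILMT15] S. Im, S. Li, B. Moseley, E. Torng. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. *SODA*, 2015.

[LMV00] S. Leonardi, A. Marchetti-Spaccamela, A. Vitaletti. Approximation algorithms for bandwidth and storage allocation problems under real time constraints. *FSTTCS*, 2000.

[MW20] T. Mömke, A. Wiese. Breaking the barrier of 2 for the storage allocation problem. *ICALP*, 2020.

[ST93] D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62, 1993.

[TX26] W. Tong, Y. Xu. Coordinating boundaries: improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656.
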